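\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\dR}{\mathbb{R}} \newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}} \newcommand{\dP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}} \newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}} \newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}} \newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}} \newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}} \newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}} \newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}} \newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}} \newcommand{\vol}{\mathrm{vol}}
\renewcommand{\leq}{\leqslant} \renewcommand{\geq}{\geqslant}

\title{Exact simulation of uniform Markov matrices\\ with a prescribed equilibrium}
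\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform Markov matrix is obtained by normalizing the rows of an array of exponential variables. Chafa\"\i\ asked whether uniform doubly stochastic matrices and uniform symmetric Markov matrices also have a representation that permits exact simulation. We give one, in the form of a rejection sampler which applies to every bounded polytope $\{x\geq0:\bA x=b\}$ containing a positive point. Its output is exactly uniform. Its mean number of trials is at most $e^{C\kappa}$, where $\kappa$ is the sum of the squared leverage scores at the analytic centre. This number is bounded for the two polytopes above. It is polynomial in $n$, uniformly in $\mu$, for the $n\times n$ Markov matrices with any prescribed positive invariant or reversible law $\mu$. We also prove that the Gaussian volume formula of Barvinok and Hartigan is correct within a factor $e^{C\kappa}$ for every such polytope. As an application, uniform symmetric Markov matrices obey the semi--circle law and have second eigenvalue $(2+o(1))/\sqrt n$, in probability.
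\end{abstract}

{\footnotesize\textbf{AMS 2020 Mathematical Subject Classification:} 15B51; 60B20; 65C10; 52A38.}

\section{Introduction}

In many uses of Markov chains, the equilibrium is known before the dynamics. One would then like to know what a typical transition matrix with this equilibrium looks like, and first of all how to draw one. Without the constraint, this is easy: dividing each row of an array of i.i.d.\ exponential variables by its sum gives the uniform distribution on the set $\cM_n$ of $n\times n$ Markov matrices. This is the Dirichlet Markov Ensemble of Chafa\"\i\ \cite{Cha}, and its spectral analysis \cite{Cha,BCC} rests on that construction.

The paper \cite{Cha} asks whether the uniform distributions on doubly stochastic matrices and on symmetric Markov matrices can also be represented in a way that permits exact simulation. The problem of generating a uniform doubly stochastic matrix had been raised earlier by V.~Miller, see \cite{CR}. We answer both questions by a construction which works for every equilibrium, and in fact for every polytope.

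\subsubsection*{Uniform distribution on polytopes of Markov matrices}

Let $n\geq2$ and let $\mu$ be a probability vector with positive entries. We set
$$
\cM_n(\mu)=\{\bM\in\cM_n:\mu\bM=\mu\},\qquad
\cR_n(\mu)=\{\bM\in\cM_n:\mu_i\bM_{ij}=\mu_j\bM_{ji}\ \forall i,j\}.
$$
When $\mu$ is uniform, these are the Birkhoff polytope and the polytope of symmetric Markov matrices. The volume of a polytope and its uniform distribution refer to the Lebesgue measure of its affine hull. The letters $C$ and $c$ denote positive universal constants which may change from line to line.

In section \ref{se:structure} we define a random experiment, called a \emph{trial}, which either fails or outputs a point of the polytope. It consists of two convex minimizations and three acceptance tests with explicit probabilities. The sampler repeats independent trials until one succeeds.

\begin{thm}[Prescribed equilibrium]\label{th:markov}
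For each of the polytopes $\cM_n(\mu)$ and $\cR_n(\mu)$, a trial uses $O(n^2)$ independent Gaussian, exponential and uniform variables. Conditionally on success, its output is exactly uniform. The probability of success is at least $c$ if $\mu$ is uniform, and at least $n^{-C}$ for every positive $\mu$.
\end{thm}

No regularity of $\mu$ is required. Its entries may lie on $n$ different scales.

\subsubsection*{General polytopes}

Let $N\geq2$, let $\bA$ be a real $d\times N$ matrix of rank $d$, and assume that
\begin{equation}\label{eq:P}
\cP=\{x\in[0,\infty)^N:\bA x=b\}
\end{equation}
is bounded and contains a point with positive coordinates. Every polytope is affinely isomorphic to one of this form. The \emph{analytic centre} $z$ is the maximizer of $\sum_k\log x_k$ on $\cP$. Put $\bZ=\diag(z)$ and let $\Pi$ be the orthogonal projection on the row space of $\bA\bZ$. The numbers $\ell_k=\Pi_{kk}\in[0,1]$ are the \emph{leverage scores}, and their sum is $d$. Our bounds depend only on
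$$
\kappa=\sum_{k=1}^N\ell_k^2,\qquad\text{which satisfies}\qquad \frac{d^2}{N}\leq\kappa\leq d.
$$

\begin{thm}[Exact simulation]\label{th:general}
For every $\cP$ as in \eqref{eq:P}, a trial succeeds with probability at least $e^{-C\kappa}$, and conditionally on success its output is exactly uniform on $\cP$.
\end{thm}

\begin{thm}[Volume]\label{th:volume}
For every $\cP$ as in \eqref{eq:P},
$$
e^{-C\kappa}\,\cV\leq\vol(\cP)\leq e^{C\kappa}\,\cV
\quad\text{where}\quad
\cV=\frac{e^Nz_1\cdots z_N}{(2\pi)^{d/2}}
\sqrt{\frac{\det(\bA\bA^\top)}{\det(\bA\bZ^2\bA^\top)}}.
$$
\end{thm}

Thus the single condition $\kappa\to0$ implies both that $\vol(\cP)\sim\cV$ and that the first trial succeeds with probability tending to one. We will see that $\kappa\leq32(1+\log n)$ for $\cM_n(\mu)$ and $\cR_n(\mu)$, written in the coordinates $\mu_i\bM_{ij}$. Their volumes are therefore determined within a factor $n^C$ for every positive $\mu$.

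The error in theorem \ref{th:volume} has the optimal order in terms of $\kappa$. For a product of $m$ simplices with $r$ vertices each, we have $\kappa=m/r$ and
$$
\vol(\cP)/\cV=\big(\sqrt{2\pi r}\,(r/e)^r/r!\big)^m\leq e^{-\kappa/13}.
$$

\subsubsection*{Running time}

We count operations in the real number model: an arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, and a draw of a uniform or Gaussian variable each cost one unit. The minimizers used in a trial are limits of iterations. The tests can nevertheless be decided without error, and the exactly uniform output can then be read to any precision.

\begin{thm}[Running time]\label{th:time}
Suppose that the centre $z$ is given, and let $0<\varepsilon<1/2$. One can identify the first successful trial, and compute each coordinate $x_k$ of its output within $\varepsilon z_k$, in at most $e^{C\kappa}(N+\log(1/\varepsilon))^C$ operations on average. For doubly stochastic and for symmetric Markov matrices, where $z$ is explicit, $O(n^3)$ operations on average suffice for $\varepsilon=2^{-n}$.
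\end{thm}

\subsubsection*{Spectrum of symmetric Markov matrices}

The paper \cite{Cha} also asks about the spectrum of a uniform symmetric Markov matrix. Since a trial succeeds with probability bounded below, the answer can be read from the underlying array of exponential variables.

\begin{cor}[Semi--circle law and spectral gap]\label{co:spectrum}
Let $1=\lambda_1\geq\cdots\geq\lambda_n$ be the eigenvalues of a uniform symmetric $n\times n$ Markov matrix. In probability, as $n\to\infty$, the measure $\frac1n\sum_k\delta_{\sqrt n\lambda_k}$ converges weakly to the semi--circle distribution on $[-2,2]$, and
$$
\sqrt n\,\lambda_2\to2,\qquad\sqrt n\,\lambda_n\to-2.
$$
\end{cor}

\subsubsection*{Earlier work on simulation}

Random walks give approximately uniform points of a convex body in polynomial time \cite{DFK,LV}. We know of no earlier exact sampler with polynomial expected cost for the polytopes of theorem \ref{th:markov}. Drawing $n-1$ Dirichlet rows and completing the last one gives a doubly stochastic matrix with probability only $n^{-n/2+o(n)}$, by \cite{CM}. Cappellini, Sommers, Bruzda and \.Zyczkowski \cite{CSBZ} study the Sinkhorn scaling of Dirichlet matrices and analyze its density near the centre of the Birkhoff polytope. Chatterjee, Diaconis and Sly \cite{CDS} and Nguyen \cite{Ng} obtain the quarter--circle and circular laws for uniform doubly stochastic matrices. They use a comparison with exponential variables which loses a factor $n^{O(n)}$.

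\subsubsection*{Earlier work on volumes}

The quantity $\cV$ is the maximum entropy Gaussian approximation of Barvinok and Hartigan \cite{BH}, who proved its accuracy under additional conditions on $\bA$ and $z$. For the Birkhoff polytope, Canfield and McKay \cite{CM} proved that $\vol(\cP)/\cV\to e^{1/3}$. For general polytopes, the best result known to us is that of Barvinok and Rudelson \cite{BR}, with error $e^{Cd}$. Their upper bound combines Fourier inversion with the Brascamp--Lieb inequality, an argument which is already sensitive to the leverage scores. The main new point in theorem \ref{th:volume} is the lower bound.

\subsubsection*{Origin of the method}

Our sample is essentially an analytic centre with random weights. Weighted centres are classical in linear programming \cite{JRTV}. Optimizing with exponential weights is the weighted likelihood bootstrap of \cite{NR}, and correcting a projection by its Jacobian is the principle of conditional Monte Carlo \cite{LT}. These ideas do not give a rejection sampler here, because the Jacobian can vanish on the boundary and the correction is then unbounded.

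We tilt the law of the weights by an inverse determinant, and we pair each dual variable $w$ with its antithetic value $-w$. This gives the pointwise inequality \eqref{eq:key}, valid on the whole polytope. To draw the tilted weights, we write the inverse determinant as a complex Gaussian integral and read Barthe's transport proof of the Brascamp--Lieb inequality \cite{Bar} as a rejection sampler.

\subsubsection*{Open problems}

Our bound on the number of trials is exponential when $\kappa$ is of order $d$, as for symmetric Markov matrices supported on a graph of bounded degree. Exact simulation in polynomial time for such polytopes is not covered. We also do not know whether a bounded number of trials can be achieved uniformly in $\mu$.

Theorems \ref{th:general} and \ref{th:volume} are proved in sections \ref{se:structure} and \ref{se:general}, and the other results in section \ref{se:markov}.

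\section{Structure of the uniform distribution}\label{se:structure}

Products, quotients and functions of vectors are taken coordinatewise. We write $\one$ for the vector of ones, $|\cdot|$ for the Euclidean norm, and $\Sigma(x)=\sum_kx_k$.

Let $L$ be any subspace of $\dR^N$, of dimension $d$, with orthogonal projection $\Pi$. We define $\ell_k=\Pi_{kk}$ and $\kappa=\sum_k\ell_k^2$ as before, and we set
$$
K_L=\{y\in(0,\infty)^N:y-\one\in L^\perp\},\qquad
f_L=\int_{K_L}e^{-\Sigma(y)}\,dy .
$$
Let $\nu_L$ be the law with density $e^{-\Sigma(y)}/f_L$ on $K_L$. Note that
\begin{equation}\label{eq:orth}
\Sigma(yw)=\Sigma(w)\qquad\text{for all $y\in K_L$ and $w\in L$.}
\end{equation}

Suppose that $L$ is the row space of $\bA\bZ$. The Lagrange condition for $z$ says that $\one\in L$. Hence $\Sigma(y)=N$ on $K_L$, and $\nu_L$ is uniform. The map $y\mapsto zy$ sends $K_L$ onto the positive part of $\cP$. By the coarea formula, its Jacobian is $z_1\cdots z_N(\det(\bA\bA^\top)/\det(\bA\bZ^2\bA^\top))^{1/2}$, so that
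\begin{equation}\label{eq:vol}
\vol(\cP)=(2\pi)^{d/2}f_L\,\cV .
\end{equation}
It therefore suffices to simulate $\nu_L$ and to estimate $f_L$. We do this for every subspace $L$, without assuming that $\one\in L$.

\subsubsection*{Determinants and weighted centres}

Let $\bU$ be a $d\times N$ matrix whose rows form an orthonormal basis of $L$. Its columns $u_k$ satisfy $\sum_ku_ku_k^\top=\bI$ and $|u_k|^2=\ell_k$. For $t\in(0,\infty)^N$, put
$$
D(t)=\det\Big(\sum_kt_ku_ku_k^\top\Big).
$$

\begin{lem}[Determinant inequalities]\label{le:det}
The function $D$ is non--decreasing in each variable, and for $t,t'\in(0,\infty)^N$,
$$
D(\sqrt{tt'})^2\leq D(t)D(t')\leq D\Big(\frac{t+t'}2\Big)^2,
\qquad D(t)\leq\exp\sum_k\ell_k(t_k-1).
$$
If $\bT_1,\ldots,\bT_N$ are symmetric positive definite $2\times2$ matrices, then
\begin{equation}\label{eq:block}
\det\Big(\sum_ku_ku_k^\top\otimes\bT_k\Big)\geq\prod_k(\det\bT_k)^{\ell_k}.
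\end{equation}
\end{lem}

\begin{proof}
By the Cauchy--Binet formula, $D$ is a polynomial with non--negative coefficients. This gives the monotonicity and, by Cauchy--Schwarz, the first inequality. The second is the concavity of $\log\det$. The third follows from $\log s\leq s-1$ applied to the eigenvalues.

For \eqref{eq:block}, let $\bT$ be block diagonal with blocks $\bT_k$, and let $\bV=\bU^\top\otimes\bI_2$, which is an isometry. Let $(v_i)$ be an orthonormal eigenbasis of $\bV^\top\bT\bV$. By Jensen's inequality,
$$
\log\det(\bV^\top\bT\bV)=\sum_i\log\langle\bV v_i,\bT\bV v_i\rangle
\geq\mathrm{Tr}(\bV\bV^\top\log\bT)=\sum_k\ell_k\log\det\bT_k. \qedhere
$$
\end{proof}

We will use two functions. The first is $\sigma_0(t)=1+t$ on $I_0=(-1,\infty)$. The second is defined on $I_1=\dR$ by $\sigma_1(t)=1+t$ for $t\geq-1/2$ and $\sigma_1(t)=\frac12e^{2t+1}$ for $t<-1/2$. It is convex and of class $C^1$.

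\begin{lem}[Weighted centre coordinates]\label{le:coord}
Let $(\sigma,I)$ be $(\sigma_0,I_0)$ or $(\sigma_1,I_1)$. The map $(y,w)\mapsto x=y\,\sigma(w)$ is a $C^1$ diffeomorphism from $K_L\times(L\cap I^N)$ onto $(0,\infty)^N$, with Jacobian
$$
D\big(y\,\sigma'(w)/\sigma(w)\big)\prod_k\sigma(w_k).
$$
\end{lem}

\begin{proof}
Fix $x\in(0,\infty)^N$ and consider on $L\cap I^N$ the function
\begin{equation}\label{eq:min}
w\mapsto\sum_k\Big(w_k-x_k\int_0^{w_k}\frac{dt}{\sigma(t)}\Big).
\end{equation}
Each summand is strictly convex and tends to $+\infty$ at both ends of $I$. There is thus exactly one critical point. A point $w$ is critical if and only if $\Pi(\one-x/\sigma(w))=0$, that is, $x/\sigma(w)\in K_L$. This proves bijectivity.

Next, $dx=\sigma(w)(dy+t\,dw)$ with $t=y\sigma'(w)/\sigma(w)$. In the decomposition $L^\perp\oplus L$, the map $(dy,dw)\mapsto dy+t\,dw$ is block triangular. Its diagonal blocks are the identity and $\Pi\,\diag(t)|_L$, so its determinant is $D(t)>0$.
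\end{proof}

When $\one\in L$ and $\sigma=\sigma_0$, we have $x/y\in L$. Then $y$ is the maximizer of $\sum_kx_k\log y_k$ on $K_L$, the analytic centre with weights $x$.

\subsubsection*{The trial for small leverage scores}

Assume first that $\ell_k\leq1/2$ for every $k$. Let $L_\dC=L+\sqrt{-1}\,L\subset\dC^N$, a Euclidean space of real dimension $2d$. For $\xi\in\dC\simeq\dR^2$, define
$$
\psi_k(\xi)=\frac{\xi}{|\xi|}\sqrt{(1-\ell_k)\log(1+|\xi|^2)},\qquad\psi_k(0)=0.
$$
This smooth map is the gradient of a radial convex function $\Psi_k$ of superlinear growth. Its differential $\psi_k'$ is symmetric positive definite. The Jacobian of a radial map of the plane is the derivative of $|\psi_k|^2$ with respect to $|\xi|^2$, so
\begin{equation}\label{eq:psi}
\det\psi_k'(\xi)=\frac{1-\ell_k}{1+|\xi|^2}.
\end{equation}
Write $\psi(\zeta)=(\psi_k(\zeta_k))_k$. The map $\zeta\mapsto\Pi\psi(\zeta)$ is the gradient of $\sum_k\Psi_k(\zeta_k)$ on $L_\dC$. It is therefore a diffeomorphism of $L_\dC$, with Jacobian
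$$
J(\zeta)=\det\Big(\sum_ku_ku_k^\top\otimes\psi_k'(\zeta_k)\Big).
$$
Finally, set
$$
\beta_L=\prod_k(1-\ell_k)^{\ell_k},\qquad
g(w)=\prod_k\sqrt{(1-w_k^2)_+},\qquad
\gamma_L=\int_Lg(w)\,dw,
$$
$$
h_y(w)=\frac{D(y/(\one+w))}{D(y(\one+w))}\prod_k(1+w_k)e^{-w_k}.
$$

The trial goes as follows. It fails as soon as a test rejects.
\begin{enumerate}
\item Draw $G\in L_\dC$ with density $\pi^{-d}e^{-|G|^2}$. Let $\zeta\in L_\dC$ be the solution of $\Pi\psi(\zeta)=G$. Accept with probability
$$
p_1=\frac{\beta_L\,e^{|G|^2}}{J(\zeta)\prod_k(1+|\zeta_k|^2)}.
$$
\item Draw i.i.d.\ exponential variables $E_1,\ldots,E_N$ of unit mean, and set $x_k=E_k/(1+|\zeta_k|^2)$.
\item Write $x=y(\one+w)$ with $y\in K_L$ and $w\in L$, as in lemma \ref{le:coord}. Accept $y$ with probability
$$
p_2=\frac{2g(w)}{h_y(w)+h_y(-w)}\quad\text{if }\|w\|_\infty<1,\qquad p_2=0\quad\text{otherwise.}
$$
\end{enumerate}
When $L=\{0\}$, the empty determinants and $\gamma_L$ are equal to $1$.

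\begin{prop}[Exactness]\label{pr:exact}
If $\max_k\ell_k\leq1/2$, then $p_1,p_2\in[0,1]$, and for every Borel set $B\subset K_L$,
$$
\dP(\text{success},\ y\in B)=\beta_L\gamma_L\int_Be^{-\Sigma(y)}\,dy .
$$
\end{prop}

\begin{proof}
We have $|G|^2\leq|\psi(\zeta)|^2=\sum_k(1-\ell_k)\log(1+|\zeta_k|^2)$. By \eqref{eq:block} and \eqref{eq:psi}, we also have $J(\zeta)\geq\beta_L\prod_k(1+|\zeta_k|^2)^{-\ell_k}$. Hence $p_1\leq1$.

The density of $\zeta$ is $\pi^{-d}e^{-|\Pi\psi(\zeta)|^2}J(\zeta)$. On the event that the first test accepts, $\zeta$ therefore has sub--probability density $\beta_L\pi^{-d}\prod_k(1+|\zeta_k|^2)^{-1}$. On the same event, $x$ has density
$$
\beta_L\pi^{-d}\int_{L_\dC}\exp\Big(-\sum_kx_k(1+|\zeta_k|^2)\Big)\,d\zeta
=\beta_L\frac{e^{-\Sigma(x)}}{D(x)}.
$$
By \eqref{eq:orth}, $\Sigma(x)=\Sigma(y)+\Sigma(w)$. Lemma \ref{le:coord} then shows that $(y,w)$ has density $\beta_Le^{-\Sigma(y)}h_y(w)$.

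If $\|w\|_\infty<1$, lemma \ref{le:det} gives
$$
D\Big(\frac y{\one+w}\Big)D\Big(\frac y{\one-w}\Big)
\geq D\Big(\frac{y}{\sqrt{\one-w^2}}\Big)^2\geq D(y)^2
\geq D(y(\one+w))\,D(y(\one-w)).
$$
Thus $h_y(w)h_y(-w)\geq g(w)^2$, and so
\begin{equation}\label{eq:key}
h_y(w)+h_y(-w)\geq2g(w)\qquad\text{for every }y\in K_L .
\end{equation}
This proves that $p_2\leq1$. Since $p_2$ is an even function of $w$,
$$
\int h_y(w)\,p_2\,dw=\int\frac{h_y(w)+h_y(-w)}2\,p_2\,dw=\gamma_L ,
$$
where the integrals run over $\{w\in L:\|w\|_\infty<1\}$. The result follows.
\end{proof}

\subsubsection*{The trial in general}

We remove the large leverage scores one at a time. Put $L_0=L$. As long as some coordinate $k_j$ has a leverage score $\tau_j>1/2$ with respect to $L_{j-1}$, put $L_j=\{w\in L_{j-1}:w_{k_j}=0\}$. The procedure stops after $m$ steps, with a subspace $L'$ of dimension $d-m$ whose leverage scores are at most $1/2$. Let $H=\{k_1,\ldots,k_m\}$. These indices are distinct, and leverage scores decrease when the subspace decreases. Therefore
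\begin{equation}\label{eq:heavy}
m\leq4\kappa,\qquad\kappa(L')\leq\kappa,\qquad
\Delta:=\sqrt{\tau_1\cdots\tau_m}\geq2^{-m/2}.
\end{equation}
The trial for $L$ runs steps 1--3 for $L'$, which give a point $y'$, and ends with the following step.
\begin{enumerate}\setcounter{enumi}{3}
\item Let $y$ be the point of $\one+L^\perp$ which agrees with $y'$ outside $H$. Accept $y$ with probability $p_3=\prod_{k\in H}e^{-y_k}\mathrm{I}_{\{y_k>0\}}$.
\end{enumerate}
The trial for $\cP$ is the trial for the row space of $\bA\bZ$, with output $zy$.

\begin{prop}[Exactness in general]\label{pr:general}
For every $L$, step 4 is well defined. Conditionally on success, $y$ has law $\nu_L$. The probability of success is
\begin{equation}\label{eq:p}
p=\Delta\,\beta_{L'}\gamma_{L'}f_L .
\end{equation}
\end{prop}

\begin{proof}
Let $v_j$ be the normalized projection on $L_{j-1}$ of the $k_j$-th coordinate vector. Then $v_1,\ldots,v_m$ is an orthonormal basis of $L\cap L'^\perp$. The matrix $((v_j)_{k_i})_{i,j}$ is triangular with diagonal entries $\sqrt{\tau_j}$, so its determinant is $\Delta$.

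The space $L'^\perp$ contains $\dR^H$. Inside $L'^\perp$, the subspaces $L^\perp$ and $F=L'^\perp\cap\dR^{H^c}$ are the orthogonal complements of $\mathrm{span}(v_j)$ and of $\dR^H$. Complementary minors of an orthogonal matrix have the same modulus. Hence erasing the coordinates in $H$ is a bijection from $L^\perp$ to $F$ with Jacobian $\Delta$. In particular, $y$ is well defined.

Now apply proposition \ref{pr:exact} to $L'$ and integrate out the coordinates of $y'$ in $H$, which are unconstrained in $K_{L'}$. Before the last test, $y$ has density
$$
\Delta\,\beta_{L'}\gamma_{L'}\prod_{k\notin H}e^{-y_k}\mathrm{I}_{\{y_k>0\}}
$$
on $\one+L^\perp$. Multiplying by $p_3$ completes the proof.
\end{proof}

\section{Proofs of theorems \ref{th:general} and \ref{th:volume}}\label{se:general}

It remains to bound $\gamma_{L'}$ and $f_L$ from below. We use two classical results. The first is \v Sid\'ak's inequality \cite{Si}: for a centered Gaussian vector $W$ and positive numbers $r_k$,
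$$
\dP(|W_k|\leq r_k\text{ for all }k)\geq\prod_k\dP(|W_k|\leq r_k).
$$
The second is the geometric Brascamp--Lieb inequality \cite{Ball,Bar}: for non--negative measurable functions $F_k$,
\begin{equation}\label{eq:BL}
\int_L\ \prod_{k:\ell_k>0}F_k(w_k)\,dw
\leq\prod_{k:\ell_k>0}\Big(\frac1{\sqrt{\ell_k}}\int_\dR F_k(t)^{1/\ell_k}\,dt\Big)^{\ell_k}.
\end{equation}

\begin{lem}[The dual integral]\label{le:gamma}
If $\max_k\ell_k\leq1/2$, then $\beta_L\geq e^{-2\kappa}$ and $\gamma_L\geq(2\pi)^{d/2}e^{-6\kappa}$.
\end{lem}

\begin{proof}
The first bound follows from $1-s\geq e^{-2s}$, valid for $0\leq s\leq3/4$. For the second, let $\chi(t)=e^{t^2/2}\sqrt{(1-t^2)_+}$. This function is even and non--increasing on $[0,\infty)$, hence a mixture of indicators of symmetric intervals. Moreover $\chi(t)\geq1-t^4$, because $e^{t^2}\geq1+t^2$. If $W$ is a standard Gaussian vector of $L$, then $W_k$ has variance $\ell_k$, and \v Sid\'ak's inequality gives
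$$
(2\pi)^{-d/2}\gamma_L=\dE\prod_k\chi(W_k)\geq\prod_k\dE\chi(W_k)
\geq\prod_k(1-3\ell_k^2)\geq e^{-6\kappa}. \qedhere
$$
\end{proof}

In the rest of this section, $\sigma=\sigma_1$ and $\rho=\sigma'/\sigma$. We have $0<\rho\leq2$ and $\sigma(t)\geq1+t$. Put
$$
V(t)=t-\log\sigma(t),\qquad \eta(t)=\rho(t)-\sigma(t)-(\sigma(t)-1-t).
$$

\begin{lem}[A one--dimensional estimate]\label{le:one}
There is a universal constant $B$ such that for all $0<\ell\leq1$ and $s\geq0$,
$$
\int_\dR\exp\Big(-\frac{V(t)}\ell+s\,\eta(t)-B\ell s^2\sigma(t)^2\Big)\,dt
\leq\sqrt{2\pi\ell}\;e^{C\ell}.
$$
\end{lem}

\begin{proof}
The function $V$ is convex and smooth near $0$, with $V(0)=V'(0)=0$ and $V''(0)=1$. In particular $V(t)\geq c\min(t^2,|t|)$. The function $\bar\eta=\max(\eta,-1)$ is bounded, is smooth near $0$, and vanishes at $0$. Hence $\bar\eta^2\leq C_1V$ for some constant $C_1$.

Let $Q(\ell)=\int e^{-V/\ell}\,dt$, and let $T$ have density $e^{-V/\ell}/Q(\ell)$. Laplace's method gives, uniformly for $0<\ell\leq2$,
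$$
Q(\ell)=\sqrt{2\pi\ell}\;e^{O(\ell)},\qquad\dE\,\bar\eta(T)=O(\ell).
$$
For $\ell\leq1$, it follows that $\dE\,e^{V(T)/(2\ell)}=Q(2\ell)/Q(\ell)\leq C$. By Markov's inequality, $\dP(T\leq-3)\leq C\ell$. Also, $\bar\eta(T)/\sqrt\ell$ is sub--Gaussian with a universal constant, since $\bar\eta^2\leq C_1V$. Taking its mean into account, we get a constant $C_2$ such that
$$
\dE\,e^{s\bar\eta(T)}\leq e^{C_2\ell(1+s^2)}\qquad\text{for all }s\geq0 .
$$
For $t\leq-3$ we have $\eta(t)\leq3+t\leq0$, while for $t>-3$ we have $\sigma(t)\geq\sigma(-3)$. With $B=C_2/\sigma(-3)^2$, the integral in the statement is thus at most
$$
Q(\ell)\Big(\dP(T\leq-3)+e^{-C_2\ell s^2}\,\dE\,e^{s\bar\eta(T)}\Big)
\leq Q(\ell)\big(C\ell+e^{C_2\ell}\big). \qedhere
$$
\end{proof}

\begin{prop}[Local lower bound]\label{pr:lower}
For every subspace $L$ of dimension $d$, we have $f_L\geq(2\pi)^{-d/2}e^{-C\kappa}$.
\end{prop}

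\begin{proof}
Consider the test function
$$
\phi(x)=\exp\Big(-\sum_k\ell_k(x_k-1)-B\sum_k\ell_k^2x_k^2\Big).
$$
If $E$ has i.i.d.\ exponential coordinates of unit mean, then $\dE\phi(E)\geq e^{-2B\kappa}$ by Jensen's inequality.

We now compute this expectation in the coordinates $x=y\sigma(w)$ of lemma \ref{le:coord}. By \eqref{eq:orth} and lemma \ref{le:det},
$$
\Sigma(x)=\Sigma(y)+\Sigma(w)+\Sigma\big(y(\sigma(w)-\one-w)\big),
\qquad
D(y\rho(w))\leq\exp\sum_k\ell_k(y_k\rho(w_k)-1).
$$
The numbers $y_k(\sigma(w_k)-1-w_k)$ are non--negative, so multiplying them by $\ell_k\leq1$ in the first formula can only increase $e^{-\Sigma(x)}$. This yields
$$
\dE\phi(E)\leq\int_{K_L}e^{-\Sigma(y)}\int_L\prod_kF_k(w_k)\,dw\,dy,
$$
where
$$
F_k(t)=\exp\big(-V(t)+\ell_ky_k\eta(t)-B\ell_k^2y_k^2\sigma(t)^2\big).
$$
If $\ell_k=0$, then $w_k=0$ on $L$ and $F_k(w_k)=1$. By \eqref{eq:BL} and lemma \ref{le:one} with $s=y_k$, the inner integral is at most
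$$
\prod_k\big(\sqrt{2\pi}\,e^{C\ell_k}\big)^{\ell_k}=(2\pi)^{d/2}e^{C\kappa},
$$
uniformly in $y$. Thus $e^{-2B\kappa}\leq(2\pi)^{d/2}e^{C\kappa}f_L$.
\end{proof}

\begin{proof}[Proof of theorems \ref{th:general} and \ref{th:volume}]
The output is uniform by proposition \ref{pr:general}. By \eqref{eq:p}, \eqref{eq:heavy} and lemma \ref{le:gamma} applied to $L'$,
$$
p\geq e^{-8\kappa}(4\pi)^{-m/2}\,(2\pi)^{d/2}f_L\geq e^{-14\kappa}\,(2\pi)^{d/2}f_L .
$$
Proposition \ref{pr:lower} gives $p\geq e^{-C\kappa}$. Since $p\leq1$, we also obtain
$$
e^{-C\kappa}\leq(2\pi)^{d/2}f_L\leq e^{14\kappa}.
$$
By \eqref{eq:vol}, this is theorem \ref{th:volume}.
\end{proof}

\section{Proofs of theorems \ref{th:markov} and \ref{th:time} and corollary \ref{co:spectrum}}\label{se:markov}

\begin{proof}[Proof of theorem \ref{th:markov}]
We use the coordinates $x_{ij}=\mu_i\bM_{ij}$, indexed by all pairs $(i,j)$ for $\cM_n(\mu)$ and by the pairs $i\leq j$ for $\cR_n(\mu)$. This linear change preserves uniformity. The constraints say that the row and column sums of $x$ equal $\mu$. They have rank $2n-1$ and $n$ respectively, and $(\mu_i\mu_j)$ is a positive solution. By theorem \ref{th:general}, it suffices to bound $\kappa$.

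For $\cM_n(\mu)$, the centre is symmetric by uniqueness. The Lagrange condition then gives $1/z_{ij}=\theta_i+\theta_j$ for some positive vector $\theta$. For $\cR_n(\mu)$ it gives the same formula for $i<j$, and $1/z_{ii}=\theta_i$. In both cases $L$ consists of the arrays
\begin{equation}\label{eq:L}
w_{ij}=\frac{a_i+a_j'}{\theta_i+\theta_j},\qquad a,a'\in\dR^n,
\end{equation}
with $a'=a$ in the reversible case. Recall that $\ell_{ij}$ is the maximum of $w_{ij}^2/|w|^2$ over $L\setminus\{0\}$.

Suppose first that $\mu$ is uniform, so that $\theta$ is constant. For doubly stochastic matrices, $z_{ij}=1/n$, and $\ell_{ij}=(2n-1)/n^2$ by symmetry. For symmetric matrices, $z_{ij}=1/(n+1)$ if $i<j$ and $z_{ii}=2/(n+1)$, and
$$
\sum_{i\leq j}(a_i+a_j)^2=(n+2)|a|^2+\Sigma(a)^2 .
$$
In both cases,
\begin{equation}\label{eq:unif}
\ell_{ij}\leq4/n\qquad\text{and}\qquad\kappa\leq4 .
\end{equation}

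For general $\mu$, label the states so that $\theta_1\leq\cdots\leq\theta_n$. Fix $(i,j)$ and let $r=\max(i,j)$. The denominator in \eqref{eq:L} is at least $\theta_r$ at $(i,j)$, and at most $2\theta_r$ throughout the corner $\{1,\ldots,r\}^2$. Bound $|w|^2$ from below by its sum over this corner, and apply \eqref{eq:unif} in dimension $r$ to the numerators. This gives $\ell_{ij}\leq16/r$.

Let $m_r$ be the sum of the $\ell_{ij}$ with $\max(i,j)=r$. The sum of the matrices $u_{ij}u_{ij}^\top$ over the corner has norm at most $1$ and rank at most $2r$. Hence $m_1+\cdots+m_r\leq2r$. Summation by parts gives
$$
\kappa\leq16\sum_{r=1}^n\frac{m_r}r\leq32\sum_{r=1}^n\frac1r\leq32(1+\log n). \qedhere
$$
\end{proof}

For the Birkhoff polytope the constant can be made explicit. We have $\beta_L\to e^{-4}$, and $(2\pi)^{d/2}f_L\to e^{1/3}$ by \cite{CM}. Since $\chi(t)=1-t^4/4+O(t^6)$, the proof of lemma \ref{le:gamma} gives $\liminf(2\pi)^{-d/2}\gamma_L\geq e^{-3}$. Thus $\liminf p\geq e^{-20/3}$, and fewer than $800$ trials are needed on average for large $n$.

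\subsubsection*{A typical trial for the uniform equilibrium}

In this subsection $\mu$ is uniform and $n$ is large, so that $H$ is empty. By \eqref{eq:unif}, $\|v\|_\infty\leq2n^{-1/2}|v|$ for $v\in L_\dC$. We draw both $G$ and $E$ at the start of the trial. Put $w^0=\Pi(E-\one)$, and let $\Omega$ be the event on which
$$
\max\big(\|G\|_\infty,\ \|w^0\|_\infty,\ \|\Pi\,\diag(E-\one)\,\Pi\|_{2\to2}\big)\leq n^{-0.45}
\quad\text{and}\quad\|E\|_\infty\leq n^{0.05}.
$$

\begin{lem}[Typical trial]\label{le:typical}
We have $\dP(\Omega^c)\leq Ce^{-n^c}$. On $\Omega$, the iterations
$$
\zeta\mapsto\zeta+G-\Pi\psi(\zeta),\qquad w\mapsto w+\Pi\big(x/(\one+w)-\one\big),
$$
started from $G$ and $w^0$, converge geometrically with ratio $o(1)$ to the vectors $\zeta$ and $w$ of the trial. Moreover $\|\zeta\|_\infty=O(n^{-0.45})$ and $\|w\|_\infty=O(n^{-0.3})$.
\end{lem}

\begin{proof}
The coordinates of $G$ and $w^0$ have variances $\ell_k\leq4/n$, and the entries of $\Pi$ are at most $4/n$ in modulus. The sum $\sum_k(E_k-1)u_ku_k^\top$ has coefficients of norm at most $4/n$, and its matrix variance $\sum_k\ell_ku_ku_k^\top$ has norm at most $4/n$. The bound on $\dP(\Omega^c)$ follows from the scalar and matrix Bernstein inequalities for sub--exponential variables \cite{Tr} and a union bound.

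We now work on $\Omega$. For small $\xi$ we have $\psi_k'(\xi)=\bI+O(\ell_k+|\xi|^2)$. The first map therefore moves $G$ by $O(n\cdot n^{-1.35})=o(1)$ in Euclidean norm. On the unit ball of $L_\dC$ around $G$, we have $\|\zeta\|_\infty=O(n^{-0.45})$, and the map has Lipschitz constant $O(n^{-0.9})$. It is thus a contraction of this ball.

It follows that $x_k=E_k(1+O(n^{-0.9}))$, and hence that $x_k/(1+w_k^0)=E_k-E_kw_k^0+O(n^{-0.85})$. Since $|w^0|\leq n^{0.55}$, the second map moves $w^0$ by at most
$$
|\Pi((E-\one)w^0)|+O(n^{0.15})=O(n^{0.15}).
$$
On the ball of $L$ of radius $n^{0.2}$ around $w^0$, we have $\|w\|_\infty=O(n^{-0.3})$. The differential there is $\Pi\,\diag(\one-x/(\one+w)^2)\,\Pi$, of norm $O(n^{-0.25})$. The second map is thus a contraction of this ball. The two fixed points solve the equations defining $\zeta$ and $w$.
\end{proof}

\begin{proof}[Proof of corollary \ref{co:spectrum}]
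Consider one trial for symmetric Markov matrices. Let $\bM$ be the matrix it proposes, whether or not it is accepted, and let $\bE$ be the symmetric matrix with entries $E_{ij}$. By \eqref{eq:L}, we can write $w_{ij}=a_i+a_j$. On $\Omega$ we have $a_i=w_{ii}/2=O(n^{-0.3})$, so that
$$
y_{ij}=\frac{E_{ij}}{(1+|\zeta_{ij}|^2)(1+a_i+a_j)}=\frac{E_{ij}}{(1+a_i)(1+a_j)}+O(n^{-0.55}).
$$
The entries of $(n+1)\bM$ are $y_{ij}$ off the diagonal and $2y_{ii}$ on it. With $\bS=\diag(1/(1+a_i))$, we get
$$
\|(n+1)\bM-\bS\bE\bS\|_{2\to2}=O(n^{0.45})=o(\sqrt n).
$$
By the Courant--Fischer formulas, $\lambda_k(\bS\bE\bS)=(1+o(1))\lambda_k(\bE)$ uniformly in $k$.

Now $\bE-\one\one^\top$ is a Wigner matrix with centered entries of unit variance and finite moments. After division by $\sqrt n$, it obeys the semi--circle law and its extreme eigenvalues tend to $\pm2$, see \cite{BS}. By interlacing, the three stated limits hold in probability for $\bM$. Conditioning on success, an event of probability at least $c$, preserves convergence in probability and makes $\bM$ uniform.
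\end{proof}

\subsubsection*{Deciding the tests}

\begin{proof}[Proof of theorem \ref{th:time}]
Given $z$, the subspaces $L$ and $L'$ are obtained by linear algebra in polynomial time. By Wald's identity and theorem \ref{th:general}, it suffices to bound the mean cost of one trial.

\emph{The minimizers.} Put $R=N+|G|^2+\max_k|\log E_k|$, and call a quantity \emph{moderate} if it lies between $\exp(-R^C)$ and $\exp(R^C)$. Taking the scalar product of the equation of step 1 with $\zeta$ gives $\log(1+\|\zeta\|_\infty^2)\leq2N|G|^2$. Hence the $x_k$ are moderate. In step 3, we have
$$
y'(\one+w)=x\qquad\text{and}\qquad\Sigma(y')+\Sigma(\one+w)=\Sigma(x)+N,
$$
so the $y'_k$ and the $1+w_k$ are moderate too.

The vectors $\zeta$ and $w$ minimize $\sum_k\Psi_k(\zeta_k)-\mathrm{Re}\langle G,\zeta\rangle$ and \eqref{eq:min}. On explicit boxes given by the bounds above, these functions have explicit gradients and Hessians with moderate eigenvalues. The ellipsoid method \cite{GLS}, stopped when the gradient is small, computes $\zeta$, $w$ and $y'$ with certified error $2^{-q}$ in $(R+q)^C$ operations.

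\emph{The first two tests.} The probability $p_1$ has a moderate Lipschitz bound. The probability $p_2$ is at most a moderate multiple of $\sqrt\delta$ if $\|w\|_\infty\geq1-\delta$. Otherwise its derivatives are at most a moderate multiple of $\delta^{-CN}$. Hence both can be computed within $2^{-q}$ in $(R+q)^C$ operations. We compare each with a uniform variable, increasing $q$ until the comparison is settled, as in the series method \cite{De}. Conditionally on $G$ and $E$, level $q$ is insufficient with probability $O(2^{-q})$.

\emph{The last test.} Here we also need the sign of $y_k$ for $k\in H$. This is an affine function of $y'$, equal to $1$ at $y'=\one$, with coefficients at most $2^N$ by \eqref{eq:heavy}. When step 4 is reached, $y'$ has law $\nu_{L'}$. The homotheties of centre $\one$ and ratio in $[1-1/(2N),1]$ map $K_{L'}$ into itself, and decrease the measure of a set by at most a constant factor. They produce at least $c/(N\delta)$ disjoint images of the slab $\{|y_k|\leq\delta\}$. This slab thus has probability at most $CN\delta$, and the same refinement procedure applies.

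Every fixed moment of $R$ is polynomial in $N$. The cost of a trial therefore has second moment at most $(N+\log(1/\varepsilon))^C$. This proves the first assertion.

\emph{Uniform equilibrium.} Each column of $\bA$ has at most two non--zero entries. After inverting $\bA\bZ^2\bA^\top$, applying $\Pi$ costs $O(n^2)$ operations. Each determinant in $p_1$ and $p_2$ costs $O(n^3)$, and so does checking $\Omega$, by Cholesky factorization. On $\Omega$, $O(n)$ iterations of lemma \ref{le:typical} give $\zeta$, $w$ and $y$ within $4^{-n}$. All the matrices in the determinants are then $\bI+o(1)$, so we obtain $p_1$ and $p_2$ within $2^{-n}$. Except on an event of probability $O(e^{-n^c})$, the trial is thus settled in $O(n^3)$ operations. On the exceptional event we use the general procedure, whose contribution to the mean cost is $o(1)$ by Cauchy--Schwarz.
\end{proof}

\end{document}
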